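# A Characterization of the LTL Properties of Current-State Estimates That Are Definable in HyperLTL

Claude

*Autonomous unpublished manuscript*

**Abstract—** Zhao, Yin and Li proposed to verify observational properties of a partially-observed discrete-event system $G$ by checking HyperLTL formulae on a Kripke structure $K_G$. We determine the exact reach of this method for the properties that require an LTL formula about the current-state estimate to hold along some, or every, observation sequence. States carry colors, and the formula may count the states of each color up to a fixed threshold. We prove that such a property is defined on all $K_G$ by one HyperLTL formula, built from colors, state equality and observation equality, if and only if it satisfies a single identity on words. Testing the identity is PSPACE-complete. For threshold one, a property that fails the test cannot be defined by boundedly many trace quantifiers followed by any relation whatsoever. We also prove that HyperCTL* is no more expressive than HyperLTL on $K_G$, and that on finite Kripke structures HyperLTL is exactly the trace-invariant fragment of HyperCTL*. Finally, definability becomes undecidable, already for threshold two, when the property may also constrain consecutive colors along runs.

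**Index Terms—** Discrete-Event Systems, Partial Observation, HyperLTL, Definability, Epistemic Logic.

## I. Introduction

### A. Motivation

An observer of a discrete-event system (DES) usually knows only a set of states in which the system may be. Many requirements describe how this state estimate evolves. Detectability asks that it shrink to one state, and opacity asks that it always contain a non-secret state.

Zhao, Yin and Li [1] proposed to verify such requirements with one model checker. They turn a system $G$ into a Kripke structure $K_G$ and write the requirement in HyperLTL [2]. However, a HyperLTL formula compares a fixed number of runs, whereas an estimate summarizes arbitrarily many. It is therefore unclear which requirements have a formula. The formulae in [1] are found one at a time, and two of them are checked on a modified structure.

### B. Related Works

Diagnosability [3], detectability [4] and opacity [5] are the standard observational properties. General predicates on estimates were studied by Yin and Lafortune [6]. Liu et al. [7] pointed out the difficulty of writing current-state and infinite-step opacity in HyperLTL.

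The closest result to ours is due to Bozzelli, Maubert and Pinchinat [8]. They proved that HyperCTL* cannot say "at some instant, no path satisfies $p$." This is essentially the failure of current-state opacity for an observer who sees only the clock. The same example separates HyperLTL from first-order logic with an equal-level predicate [9]. Several stronger logics capture knowledge [8], [10], [11]. These works give separating examples and embeddings. To our knowledge, no criterion was known for deciding which properties of knowledge HyperLTL can express.

Clarke and Draghicescu [12] characterized the CTL* formulae that are expressible in LTL. Our Corollary 1 is a counterpart for hyperlogics. Fortin et al. [13] proved that the alternation hierarchy of HyperLTL is strict.

Our proofs adapt several existing ideas. Traces are used to name instants in [9] and [13]. The shape of our identity is familiar from two-variable logic on words [14]. The passage from a small decisive sample to an $\exists^*\forall^*$ formula follows the bounded cores of [15]. The lower bound combines an idea of [8], that some path escapes all quantifiers, with Ramsey arguments from multiparty communication complexity [16], [17].

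### C. Our Results and Contributions

We address two questions:

- Which temporal properties of the current-state estimate can be written in HyperLTL over $K_G$?
- Does HyperCTL*, which [1] proposes as the next step, express more?

An *estimate property* requires an LTL formula over threshold counts of colors in the current-state estimate to hold along some, or every, observation sequence. A *schema* is a single formula over colors, state equality and observation equality that is used for all systems. Our results are as follows.

- First, an estimate property has a HyperLTL schema if and only if it satisfies an identity that we call *absorption* (Theorem 1). For threshold one, the same identity characterizes definability by boundedly many trace quantifiers followed by an arbitrary relation.
- Second, every HyperCTL* schema is equivalent on $K_G$ to a HyperLTL schema (Theorem 2). This result is not restricted to estimate properties.
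- Third, definability of estimate properties is PSPACE-complete (Theorem 3). Adding a constraint on consecutive colors makes it undecidable for threshold two (Theorem 4).

There are three consequences for [1]. Current-state and infinite-step opacity have no definition on $K_G$ with boundedly many trace quantifiers. Strong and weak detectability have one, but the formulae in Theorems 4 and 5 of [1] are incorrect, and we replace them. Finally, properties verifiable in polynomial time can need arbitrarily many quantifier alternations on $K_G$.

### D. Organization

Section II fixes the model and the tools. Section III states the characterization. Section IV treats branching time. Sections V and VI prove that absorption is sufficient and necessary. Section VII studies the decision problem, and Section VIII discusses what remains open.

## II. Preliminaries

### A. System Model

A system is a finite automaton $G=(X,\Sigma,\delta,X_0)$ with a partial transition function and $X_0\ne\emptyset$. It comes with a mask $M:\Sigma\to\mathcal O\cup\{\epsilon\}$ and a coloring $\lambda:X\to C$. Colors record attributes such as being secret. The finite set $C$ is fixed together with the property, and everything else varies. As in [1], every state has an outgoing transition, and no cycle is unobservable.

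### B. Kripke Structure

Write $x\overset{o}{\rightsquigarrow}x'$ if some string with observation $o$ leads from $x$ to $x'$. The states of $K_G$ are pairs $(x,o)$. The initial states are the pairs $(x,\epsilon)$ with $x_0\overset{\epsilon}{\rightsquigarrow}x$ for some $x_0\in X_0$. There is a transition from $(x,o)$ to $(x',o')$ when $o'\in\mathcal O$ and $x\overset{o'}{\rightsquigarrow}x'$. Every state $(x,o)$ has a successor, and its successors depend only on $x$.

A *run* is an infinite path $\rho=(x^\rho_0,o^\rho_0)(x^\rho_1,o^\rho_1)\cdots$ from an initial state. The labels of $K_G$ in [1] name both components, so we identify runs with traces. Write $\rho\sim_t\rho'$ if the observations of the two runs agree on $[0,t]$. The current-state estimate along $\rho$ at instant $t$ is

$$\hat X_t(\rho)=\{x_t^{\rho'}:\rho'\sim_t\rho\}.$$

### C. HyperLTL and HyperCTL*

We use the atoms $c^\pi$ for $c\in C$, $x^\pi=x^{\pi'}$ and $o^\pi=o^{\pi'}$. At a given instant they test the color of a run, equality of states and equality of observations. Every formula that [1] checks on $K_G$ is built from such atoms.

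A *HyperLTL schema* is a sentence $Q_1\pi_1\cdots Q_k\pi_k.\,\psi$. The quantifiers range over runs, and the *matrix* $\psi$ is an LTL formula over the atoms.

A *HyperCTL\* schema* may nest quantifiers, Boolean connectives, $\bigcirc$ and $\mathcal U$ freely, provided that every temporal operator lies under a quantifier. A quantifier outside all temporal operators ranges over all runs. Any other quantifier is *branching*. At instant $t$, it ranges over the runs that agree on $[0,t]$ with the *current run*, which is the one most recently quantified.

A schema *defines* a property if, for every $G$, it holds in $K_G$ exactly when $G$ has the property. We also use a much more liberal notion.

**Definition 1 (Prenex Definability).** A property is *prenex definable* if there is a $k$ with the following feature. For every signature $(X,X_0,\mathcal O,\lambda)$, some sentence $Q_1\pi_1\cdots Q_k\pi_k.\,R(\pi_1,\dots,\pi_k)$ defines the property on the systems with that signature. Here $R$ is an arbitrary relation on infinite sequences.

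This allows individual state names, matrices of any size, and the asynchronous matrices studied in [18].

### D. Tools on Words

The *$q$-type* of a nonempty finite or infinite word is the set of first-order sentences, over the order and the letters, of quantifier rank at most $q$ that it satisfies. We always take $q\ge2$. There are finitely many $q$-types, and each is first-order definable. A *product* is either an infinite concatenation of nonempty finite words, or a finite concatenation of nonempty words whose last factor may be infinite.

**(T1) Kamp's theorem** [19]. LTL and first-order logic define the same languages of infinite words.

**(T2) Composition** [20]. Replacing the factors of a product by words of the same $q$-types preserves its $q$-type. Moreover, for each sentence $\chi$ of rank $q$ there is a first-order sentence $\chi^*$ such that a product satisfies $\chi$ exactly when the sequence of the $q$-types of its factors satisfies $\chi^*$.

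**(T3) Factorization forests** [21]. For every morphism from $A^+$ to a finite semigroup there is an $h$ such that every word has a factorization tree of height at most $h$ of the following kind. The leaves are letters. Each inner node is the concatenation of at least two children. If a node has more than two children, they all have the same idempotent image.

**(T4) Hales–Jewett theorem** [22]. For all finite sets $A$ and $Y$ there is an $N$ such that every map $A^N\to Y$ is constant on some line $\{\xi(m):m\in A\}$. Here $\xi$ is a word of length $N$ over $A\cup\{*\}$ that contains $*$, and $\xi(m)$ is obtained by replacing each $*$ by $m$.

## III. Estimate Properties in Kripke Structure

An *estimate formula* $\varphi$ is an LTL formula over atoms $\#D\ge j$, where $D\subseteq C$ and $j\ge1$. The atom says that at least $j$ states of the estimate have a color in $D$. We write $\#c$ for $\#\{c\}$ and use $=$ and $\le$ as abbreviations. The *threshold* $\theta\ge1$ is the largest $j$ occurring in $\varphi$.

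The *profile* of a nonempty set $S\subseteq X$ is the vector $p$ given by

$$p(c)=\min\{\theta,\ |S\cap\lambda^{-1}(c)|\}.$$

Let $P$ be the set of nonzero vectors in $\{0,\dots,\theta\}^C$. The atom $\#D\ge j$ holds exactly when $\sum_{c\in D}p(c)\ge j$, so $\varphi$ is evaluated on words in $P^\omega$. Let $w_\rho$ be the sequence of profiles of $\hat X_0(\rho),\hat X_1(\rho),\dots$

**Definition 2 (Estimate Properties).** System $G$ has property $\mathsf E\varphi$ if $w_\rho\models\varphi$ for some run $\rho$. It has property $\mathsf A\varphi$ if this holds for every run.

For instance, weak detectability is $\mathsf E\,\lozenge\square(\#C=1)$. With colors $S$ (secret) and $NS$ (non-secret), current-state opacity is $\mathsf A\,\square(\#NS\ge1)$.

A *context* is a map $\Gamma[u]=\alpha u\beta\gamma^\omega$ or $\Gamma[u]=\alpha(u\beta)^\omega$, where $\alpha,\beta\in P^*$ and $\gamma\in P^+$. For $u,u'\in P^+$, write $u\equiv u'$ if $\varphi$ has the same value on $\Gamma[u]$ and $\Gamma[u']$ for every context. For infinite words, write $w\equiv w'$ if $\varphi$ has the same value on $\alpha w$ and $\alpha w'$ for every $\alpha\in P^*$.

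This is Arnold's syntactic congruence. We need two standard facts about it, where $d=|\varphi|+1$.

**(T5)** The relation $\equiv$ has finite index, and products of equivalent factors are equivalent [23], [24].

**(T6)** We have $u^d\equiv u^{d+1}$ for all $u\in P^+$, by the general stuttering principle for LTL [25].

A profile is *wide* if some coordinate equals $\theta$. A word is wide if all its letters are. When $\theta=1$, every word is wide. Write $v\le u$ if the two words have the same length and each letter of $v$ is coordinatewise at most the corresponding letter of $u$.

**Definition 3 (Absorption).** Formula $\varphi$ is *absorbing* if

$$u^d\,v\,u^d\equiv u^d\qquad\text{for all wide }u,v\in P^+\text{ with }v\le u.\tag{1}$$

> **Theorem 1 (HyperLTL for Estimate Properties).** Let $\mathcal P$ be $\mathsf E\varphi$ or $\mathsf A\varphi$, where $\varphi$ is an estimate formula. The following are equivalent:
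>
> (i) $\mathcal P$ is defined by a HyperLTL schema;
>
> (ii) $\mathcal P$ is defined by a HyperCTL* schema;
>
> (iii) $\varphi$ is absorbing.
>
> If $\theta=1$, they are also equivalent to:
>
> (iv) $\mathcal P$ is prenex definable.

Informally, suppose that a pattern of large estimates repeats many times, and that some colors are missing in one repetition in the middle. A few runs cannot notice this, because the missing colors might be carried by other runs. Identity (1) says that the property does not notice it either. The theorem shows that this is the only obstacle to definability.

The implications (i)⇒(ii) and (i)⇒(iv) are immediate. Section IV proves (ii)⇒(i), and Section V proves (iii)⇒(i). Section VI proves (i)⇒(iii) and, for $\theta=1$, (iv)⇒(iii).

**Example 1.** The formula $\lozenge\square(\#NS=0)$ says that from some point on the intruder is always sure of the secret. The class of a finite word depends only on whether $NS$ occurs in it. For $v\le u$, this color occurs in $u^dvu^d$ exactly when it occurs in $u^d$. So the formula is absorbing.

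The formula $\square\lozenge(\#NS=0)$ is not absorbing. Writing profiles as sets of colors, take $u=\{S,NS\}$, $v=\{S\}$ and the context $\Gamma[z]=z^\omega$.

## IV. Branching Time in HyperLTL

### A. Quantification over Marked Instants

HyperLTL cannot in general choose an instant first and runs afterwards. It can do so when the instant is identified by runs.

We use first-order logic with one sort of variables for runs and another for instants. Its atomic formulae compare instants, or evaluate an atom of Section II-C at an instant. A formula is *local* if it has no run quantifier.

A *pointer* is a local formula $\mu(\bar\pi,t)$ that holds for at most one $t$ for each tuple of runs $\bar\pi$. Given finitely many pointers, an instant is *marked* if some pointer holds there for some tuple of runs. The *guarded* formulae are built from local formulae by Boolean connectives, run quantifiers, and quantifiers $\exists^{\mathrm m}t$ and $\forall^{\mathrm m}t$ over marked instants.

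**Lemma 1.** Every guarded sentence is equivalent to a HyperLTL schema.

*Proof.* Express $\forall^{\mathrm m}$ through $\exists^{\mathrm m}$, and take an innermost subformula $\exists^{\mathrm m}t.\,\chi$. Replace it by

$$\bigvee_\mu\exists\bar\pi.\,\big[(\exists t.\,\mu(\bar\pi,t))\wedge\chi_\mu\big].$$

Here $\bar\pi$ is fresh, and $\chi_\mu$ is obtained from $\chi$ by replacing each local constituent $\zeta$ with the local formula $\exists t.\,(\mu(\bar\pi,t)\wedge\zeta)$. The meaning is preserved because a pointer selects at most one instant.

Repeat until no marked quantifier remains. The set of runs is nonempty, so all run quantifiers can be moved to the front. What follows them is a first-order sentence about the sequence of truth values of the atoms. By (T1) it is equivalent to an LTL formula. ∎

Unless stated otherwise, we use four *standard pointers*:

- $\mu_0$: $t=0$;
- $\mu_1$: $t$ is the first instant at which $\pi$ and $\pi'$ differ, in state or in observation;
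- $\mu_2$: $t$ is the first instant at which their observations differ;
- $\mu_3$: $t$ is the least instant from which their states agree forever.

The instants they mark divide $\mathbb N$ into *stretches*. The stretch $I(s)$ starts at the marked instant $s$ and ends just before the next one. It is infinite if there is no next one.

**Lemma 2.** Let $t$ and $t+1$ lie in the same stretch, and let $\rho,\rho'$ be runs.

(a) If the runs agree on $[0,t]$, they agree at $t+1$.

(b) $\rho\sim_t\rho'$ if and only if $\rho\sim_{t+1}\rho'$.

(c) Their states are equal at $t$ if and only if they are equal at $t+1$.

*Proof.* The instant $t+1$ is unmarked, which gives (a) by $\mu_1$ and (b) by $\mu_2$.

For (c), suppose that the states are equal at $t$. Following $\rho$ through instant $t$ and $\rho'$ afterwards gives a run. By (a) it agrees with $\rho$ at $t+1$, so $\rho'$ does too.

Now suppose that the states are equal at $t+1$ but not at $t$. Follow $\rho'$ through instant $t+1$ and $\rho$ afterwards. For this run and $\rho$, pointer $\mu_3$ marks $t+1$, a contradiction. ∎

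**Remark 1.** Suppose that the letters of a word are specified by local formulae. Then "the factor on $I(s)$ satisfies $\chi$" is guarded, for every first-order sentence $\chi$. Indeed, marked quantifiers can identify the next marked instant or say that none exists. One then restricts the quantifiers of $\chi$ to the resulting interval.

### B. HyperCTL* in HyperLTL

> **Theorem 2 (HyperLTL for HyperCTL\*).** For every HyperCTL* schema there is a HyperLTL schema with the same truth value on every $K_G$.

The reason is that no run branches inside a stretch. A branching quantifier therefore has the same range at all instants of the stretch, and it can be moved to the marked instant at its start.

*Proof.* Consider runs $\bar\pi$, including the current run, and an instant $t\in I(s)$. A *stretch condition* is a guarded formula in $\bar\pi$ and $s$. A *suffix condition* is a first-order sentence about the truth values of the atoms over $\bar\pi$ on $I(s)\cap[t,\infty)$. A condition is *tame* if it is equivalent to a Boolean combination of conditions of these two kinds. By Remark 1, a tame condition evaluated at a marked instant is guarded.

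We show by induction that every HyperCTL* formula whose quantifiers are all branching is tame. Atoms and Boolean connectives are immediate.

*Temporal operators.* Let $\psi_1$ and $\psi_2$ be tame. Their stretch conditions are constant on $I(s)$. Once the values of these conditions are fixed, $\psi_1$ and $\psi_2$ become first-order properties of suffixes of the stretch. Splitting into these finitely many cases shows that the following conditions are tame:

- $N(t)$: $t+1\in I(s)$, and $\psi_1$ holds at $t+1$;
- $W(t)$: $\psi_2$ holds at some $t'\ge t$ in $I(s)$, and $\psi_1$ holds on $[t,t')$;
- $T(t)$: $\psi_1$ holds throughout $I(s)\cap[t,\infty)$.

Formula $\bigcirc\psi_1$ holds at $t$ exactly when either $N(t)$ holds, or $t$ is the last instant of $I(s)$ and $\psi_1$ holds at the next marked instant. Being last is a suffix condition, and the statement about the next marked instant is a stretch condition.

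Formula $\psi_1\,\mathcal U\,\psi_2$ holds at $t$ exactly when

$$W(t)\ \vee\ \Big(T(t)\wedge\exists^{\mathrm m}s'>s.\,\big[W(s')\wedge\forall^{\mathrm m}s''.\,(s<s''<s'\to T(s''))\big]\Big).$$

Here $W(s')$ and $T(s'')$ refer to the stretches starting at $s'$ and $s''$. They are evaluated at marked instants, so the quantified part is a stretch condition.

*Quantifiers.* Consider $\exists\pi'.\psi$ with current run $\pi$. Write $\psi$ as $\bigvee_i(\chi_i\wedge\zeta_i)$, with stretch conditions $\chi_i$ and suffix conditions $\zeta_i$. By Lemma 2(a), a run agrees with $\pi$ on $[0,t]$ exactly when it does so on $[0,s]$, and it then agrees with $\pi$ throughout $I(s)$. Hence $\exists\pi'.\psi$ is equivalent to

$$\bigvee_i\Big(\big[\exists\pi'.\,(\pi'\text{ agrees with }\pi\text{ on }[0,s])\wedge\chi_i\big]\wedge\zeta_i[\pi':=\pi]\Big),$$

which is tame. This completes the induction.

A HyperCTL* schema is built from such formulae, evaluated at the marked instant $0$, by Boolean connectives and unrestricted run quantifiers. It is therefore equivalent to a guarded sentence, and Lemma 1 applies. ∎

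**Corollary 1 (Trace-Invariant HyperCTL\*).** Consider finite Kripke structures with one initial state over a fixed finite set of propositions. A HyperCTL* sentence is equivalent on them to a HyperLTL sentence if and only if it never distinguishes two structures with the same traces.

*Proof.* HyperLTL sentences depend only on the set of traces, which gives one direction.

For the other, call a structure deterministic if distinct successors of a state have distinct labels. In such a structure, two runs agree on $[0,t]$ exactly when their labels do. So $\mu_1$ and agreement of prefixes are local formulae over the propositions. The proof of Theorem 2 needs only $\mu_0$, $\mu_1$ and Lemma 2(a). It therefore gives a HyperLTL sentence that is equivalent to the given sentence on deterministic structures.

The subset construction turns every finite structure into a deterministic one, which has the same traces by König's lemma. Both sentences depend only on the traces, so they agree on all finite structures. ∎

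## V. Absorbing Properties in HyperLTL

In Sections V-A and V-B, $\varphi$ is absorbing. We put $r=\theta|C|$ for the rest of the paper.

### A. Sampling a Stretch

We first show that the class of a wide word is secured by boundedly many of its positions.

**Lemma 3.** There is an $\ell$ such that every wide $u\in P^+$ has a set $Z$ of at most $\ell$ positions with the following property. Every wide $v\le u$ that agrees with $u$ on $Z$ satisfies $v\equiv u$.

*Proof.* Apply (T3) to the morphism $P^+\to P^+/{\equiv}$. We show that a node of height $i$ has such a set of size at most $2^i$. For a leaf, take its position.

For a node $u=u_1\cdots u_n$, take the union of the sets for $u_1$ and $u_n$. Let $v=v_1\cdots v_n$ be as in the statement, factorized at the same places. By induction, $v_1\equiv u_1$ and $v_n\equiv u_n$. This settles the case $n=2$.

If $n>2$, put $u'=u_2\cdots u_{n-1}$ and $v'=v_2\cdots v_{n-1}$. The words $u_1$, $u_n$, $(u')^d$ and $u$ all lie in the same idempotent class. Since $u'$ and $v'$ are wide and $v'\le u'$, identity (1) gives

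$$v\equiv(u')^d\,v'\,(u')^d\equiv(u')^d\equiv u.$$

Thus $\ell=2^h$ suffices. ∎

For a run $\rho$ and a tuple of runs $\bar\sigma$, define the *sampled word* $w_{\rho,\bar\sigma}$. Its letter at $t$ is the profile of

$$\{x_t^{\rho'}:\rho'\text{ is }\rho\text{ or occurs in }\bar\sigma,\ \text{and }\rho'\sim_t\rho\}.$$

These letters are specified by local formulae. We write $w[I]$ for the factor of $w$ on an interval $I$.

**Lemma 4.** There is a $k$, depending only on $\varphi$ and $C$, such that for every system, run $\rho$ and stretch $I$, some $k$-tuple $\bar\sigma$ satisfies

$$w_{\rho,\bar\sigma\bar\sigma'}[I]\equiv w_\rho[I]\qquad\text{for every tuple }\bar\sigma'.$$

*Proof.* By Lemma 2(b), the set of runs $\rho'$ with $\rho'\sim_t\rho$ is the same for all $t\in I$. By Lemma 2(c), two of these runs share their state either throughout $I$ or nowhere in $I$. Call the resulting classes *strands*. At every $t\in I$, the strands correspond bijectively to the states of $\hat X_t(\rho)$.

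For a nonempty set $S$ of strands, let $w_S$ be the sequence of profiles of their states on $I$. Every sampled word on $I$ has this form, and the set of all strands gives $w=w_\rho[I]$. It suffices to find a set $S_0$ of bounded size such that $w_S\equiv w$ for all $S\supseteq S_0$. We then take one run from each strand of $S_0$, with repetitions if needed.

If there are at most $r$ strands, take them all. Otherwise, begin by putting any $r$ strands into $S_0$. By the pigeonhole principle, $w_S$ is then wide for every $S\supseteq S_0$, and clearly $w_S\le w$. At any one position, the letter of $w$ is attained by at most $r$ strands, and hence by every set containing them.

If $I$ is finite, apply Lemma 3 to $w$ and add such strands for every position of $Z$. Then $w_S\equiv w$ for all $S\supseteq S_0$.

If $I$ is infinite, Lemma 2(a) shows that every state of $K_G$ visited during $I$ has exactly one successor. The tuple of the states of all strands is therefore ultimately periodic. So $w_S=u_Sz_S^\omega$, where $|u_S|$ and $|z_S|$ are positive and independent of $S$. Write $w=uz^\omega$ accordingly. Apply Lemma 3 to $u$ and to $z$, and add strands for both sets of positions. Then $u_S\equiv u$ and $z_S\equiv z$, so $w_S\equiv w$ by (T5).

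In all cases $k=r+2\ell r$ suffices. ∎

### B. Construction of the Schema

*Proof of Theorem 1, (iii)⇒(i).* Let $\chi$ be a first-order sentence equivalent to $\varphi$, of rank $q$. By (T2), each $\equiv$-class $\kappa$ of finite or infinite words is a union of $q$-types, and so is first-order definable. By Remark 1, the following formula is guarded, where both tuples have length $k$:

$$\mathrm{Cl}_\kappa(\pi,s):=\exists\bar\sigma.\,\forall\bar\sigma'.\ \ w_{\pi,\bar\sigma\bar\sigma'}[I(s)]\in\kappa .$$

We claim that it holds exactly when $w_\pi[I(s)]\in\kappa$. If $w_\pi[I(s)]\in\kappa$, choose the tuple of Lemma 4 for $\bar\sigma$. Conversely, let $\bar\sigma$ be any witness, and choose the tuple of Lemma 4 for $\bar\sigma'$. The resulting sampled word belongs to $\kappa$ and is equivalent to $w_\pi[I(s)]$. This proves the claim.

Fix a representative of each class. Cut $w_\pi$ into its factors on the stretches, and replace each factor by its representative. By (T5), the truth value of $\varphi$ is unchanged. By (T2), this value is given by $\chi^*$ on the sequence of $q$-types of the representatives.

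Now let the quantifiers of $\chi^*$ range over marked instants. Replace the test for a $q$-type at $s$ by the disjunction of those $\mathrm{Cl}_\kappa(\pi,s)$ for which the representative of $\kappa$ has that type. We obtain a guarded formula that holds exactly when $w_\pi\models\varphi$. Prefix it with $\exists\pi$ or $\forall\pi$ and apply Lemma 1. ∎

### C. Detectability in HyperLTL

**Corollary 2 (Size of the Estimate).** If all atoms of $\varphi$ have the form $\#C\ge j$, then $\mathsf E\varphi$ and $\mathsf A\varphi$ are defined by HyperLTL schemas.

*Proof.* Every wide letter satisfies every atom, so wide words of equal length are equivalent. Hence $u^dvu^d\equiv u^{2d+1}\equiv u^d$ in (1). ∎

In particular, weak detectability is definable. The formula proposed for it in [1] does not define it, however.

**Example 2.** Theorems 4 and 5 of [1] use the matrix

$$\square(o^{\pi_1}=o^{\pi_2})\to\lozenge\square(x^{\pi_1}=x^{\pi_2}),$$

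with prefix $\forall\forall$ for strong detectability and $\exists\forall$ for weak detectability. Let $X=X_0=\{0,1\}$. For all $i,j\in X$, let an event $e_{ij}$ lead from $i$ to $j$ and be observed as $i$.

Each observation reveals the previous state. An infinite observation sequence therefore determines the run, and both formulae hold. But every current-state estimate equals $\{0,1\}$, so the system is neither strongly nor weakly detectable.

To obtain correct formulae, let $A_{ij}$ hold at $t$ when $\pi_i\sim_t\pi_j$ and the states of these two runs differ at $t$. Weak and strong detectability are defined, respectively, by

$$\exists\pi_1\exists\pi_2\forall\pi_3.\ \big[\lozenge\square\neg A_{12}\wedge\square(A_{13}\to\lozenge A_{12})\big],$$

$$\exists\pi_1\exists\pi_2\forall\pi_3\forall\pi_4.\ \big[\lozenge\square\neg A_{12}\wedge\square(A_{34}\to\lozenge A_{12})\big].$$

The matrices are local, so (T1) removes the references to the past. The first formula implies that the instants with an ambiguous estimate along $\pi_1$ are bounded. The second gives one bound for all runs. Conversely, if the ambiguous instants are bounded, choose $\pi_1,\pi_2$ to witness the last of them, or take $\pi_2=\pi_1$ if there is none.

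### D. Alternation Depth

Weak detectability is PSPACE-complete [26], and one alternation suffices for it. It is suggested in [1] that properties with more alternations are harder to verify. On $K_G$ this fails, even for the least possible number of alternations. The next result complements the hierarchy theorem of [13].

**Proposition 1.** For every $n\ge1$ there is an absorbing $\varphi$ such that $\mathsf E\varphi$ can be verified in polynomial time, but every HyperLTL schema defining it has more than $n$ quantifier blocks.

*Proof.* There is a family of monotone read-once AND/OR formulae of depth $2n+1$ that has no polynomial-size circuits of depth $2n$ and unbounded fan-in [27]. Write such a formula as a bracketed word. Each bracket records its level and gate type, and one symbol stands for all leaves. Use these symbols as colors, together with *end*, *true* and *sink*.

Let $\varphi$ say that $\square(\#C\le2\wedge\#sink=0)$ holds and that the bracketed formula evaluates to true, where a leaf is true if $\#true\ge1$ at its position. The depth is fixed, so this is first-order and hence expressible in LTL. Here $\theta=3$. Every word with a wide letter is rejected in every context, so $\varphi$ is absorbing. To verify $\mathsf E\varphi$, search the product of a fixed Büchi automaton with the estimates of size at most two. This takes polynomial time.

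Given an input to the formula, build a chain of states that spells the bracketed word and ends in a loop colored *end*. Its first state is the only initial state, and all its transitions are observed as $o$. For each true leaf, add a state colored *true*, entered with observation $o$ from the predecessor of that leaf. From there, a transition observed as $o'$ leads to a looping state colored *sink*. This system satisfies $\mathsf E\varphi$ exactly when the formula is true.

The runs are the chain and one further run for each true leaf. The value of a matrix on any tuple of these potential runs is independent of the input. An existential block is thus an OR, over polynomially many tuples, of the AND of their input bits and the rest of the formula. Universal blocks are dual. A schema with at most $n$ blocks would give polynomial-size circuits of depth at most $2n$, a contradiction. ∎

## VI. Non-Absorbing Properties Are Not in HyperLTL

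In this section $\varphi$ is not absorbing. For each number $k\ge1$ of quantifiers, we construct two systems that differ on the property and look alike to every $k$ runs.

### A. Hiding a Change in the Estimate

**Lemma 5.** There are wide words $V\le U$ and a context $\Gamma$ with the following property. Formula $\varphi$ has different values on $\Gamma[W]$ and $\Gamma[W']$ whenever $W\in U^+$ and $W'$ is a finite product of copies of $U$ and $V$ that contains a copy of $V$.

*Proof.* Let $u,v$ violate (1). Let $e$ and $g$ be the classes of $u^d$ and $u^dvu^d$, and put $f=g^d$. By (T6), $e$ and $f$ are idempotent. We have $eg=ge=g$, and so $ef=fe=f$. Moreover $f\ne e$, since otherwise $g=ge=g^{d+1}=g^d=e$.

Put $U=u^{d(2d+1)}$ and $V=(u^dvu^d)^d$. Every $W$ has class $e$, and every $W'$ has class $f$. Choose a context that separates these classes. ∎

Let $J$ be the disjoint union of sets $J_0,J_1,\dots,J_{k+1}$, each of size $r$. A *block* assigns a color to each element of $J$ at each of $|U|$ positions. It thus determines a word of profiles. We construct blocks $B_0,\dots,B_{k+1}$ such that:

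- $B_0$ has profile word $V$;
- for $m\ge1$, $B_m$ has profile word $U$ and agrees with $B_0$ outside $J_m$.

Consider one position, with letters $p$ in $V$ and $p'$ in $U$. Choose a color $c_*$ with $p(c_*)=\theta$. In $B_0$, give each color $c$ to $p(c)$ elements of $J_0$, and give $c_*$ to all remaining elements of $J$. To obtain $B_m$, recolor $p'(c)-p(c)$ elements of $J_m$ with $c$, for each $c\ne c_*$. Sets of size $r$ are large enough for both steps. Color $c_*$ keeps at least $\theta$ elements in $J_0$, and every other color has exactly the required count.

For $\xi\in\{0,\dots,k+1\}^N$, put $B_\xi=B_1B_{\xi_1}\cdots B_{\xi_N}$, and let $W_\xi$ be its profile word. For $\bar\jmath\in J^k$, let $B_\xi|\bar\jmath$ be the tuple of the color sequences of the entries of $\bar\jmath$.

**Lemma 6.** For every finite set $Y$ there is an $N$ such that the following holds. Let $F$ be any function into $Y$ whose arguments are a tuple $\bar\jmath\in J^k$ and $k$ color sequences. Then there are $\xi,\eta\in\{0,\dots,k+1\}^N$ such that $0$ occurs in $\eta$ but not in $\xi$, and

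$$F(\bar\jmath,B_\xi|\bar\jmath)=F(\bar\jmath,B_\eta|\bar\jmath)\qquad\text{for all }\bar\jmath\in J^k.$$

*Proof.* Map each $\xi\in\{1,\dots,k+1\}^N$ to the table $(F(\bar\jmath,B_\xi|\bar\jmath))_{\bar\jmath\in J^k}$. The set of possible tables depends on neither $N$ nor $F$. Choose $N$ by (T4), and let $\zeta(1),\dots,\zeta(k+1)$ be a line on which the table is constant. Put $\xi=\zeta(1)$ and $\eta=\zeta(0)$.

Any tuple $\bar\jmath\in J^k$ misses some $J_m$ with $m\ge1$. Since $B_0$ and $B_m$ agree outside $J_m$, we have $B_\eta|\bar\jmath=B_{\zeta(m)}|\bar\jmath$. The tables of $\zeta(m)$ and $\xi$ are equal, which gives the claim. ∎

### B. Construction of the Systems

We view $\Gamma[W_\xi]$ as a finite lasso. It is either $\alpha W_\xi\beta\gamma$ with a loop around $\gamma$, or $\alpha W_\xi\beta$ with a loop around $W_\xi\beta$. The positions of $W_\xi$ form the *hole*.

*Proof of Theorem 1, (i)⇒(iii).* Take any HyperLTL schema with $k$ quantifiers. Let $q$ be the rank of a first-order equivalent of its matrix.

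Define a system $G_\xi$ with one layer of states for each position of the lasso:

- Outside the hole, the layer of a letter $p$ has $p(c)$ states of each color $c$.
- Inside the hole, each layer is a copy of $J$, colored by $B_\xi$.
- Between consecutive layers within the hole, there are only the edges $j\to j$.
- At every other step, including the step that closes the loop, all edges between the two layers are present.

Each edge is a separate event, and all events have the same nonempty observation. The initial states form the first layer. There is one infinite observation sequence, and its estimates are the layers. Hence both $\mathsf E\varphi$ and $\mathsf A\varphi$ hold in $G_\xi$ exactly when $\Gamma[W_\xi]\models\varphi$.

When $k$ runs cross the hole along $\bar\jmath$, the truth values of the atoms form a word determined by $\bar\jmath$ and $B_\xi|\bar\jmath$. Let $F$ return the $q$-type of this word, and take $\xi,\eta$ from Lemma 6.

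The systems $G_\xi$ and $G_\eta$ have the same runs and differ only in their colors. For any $k$ runs, the two words of truth values agree outside the hole, and have equal $q$-types on each passage through it. By (T2), the matrix has the same value in both systems on every tuple of runs. So the schema has the same value in both. By Lemma 5, exactly one of them has the property, and the schema does not define it. ∎

*Proof of Theorem 1, (iv)⇒(iii), for $\theta=1$.* Suppose that $k$ witnesses prenex definability. Since $\theta=1$, every profile is obtained from some coloring of $J$. Fix such a coloring for each position outside the hole, and use $B_\xi$ inside it.

Define $G'_\xi$ on the states $(j,i,c)$, where $j\in J$, $i$ is a position of the lasso, and $c$ is the color of the state. Call $(j,i,c)$ *active* if $c$ is the color prescribed for $j$ at $i$. There is one event, and it is observable. It takes each active state to the active state with the same $j$ at the next position. Inactive states have self-loops. The initial states are the active states at the first position.

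The only profile word of $G'_\xi$ is again $\Gamma[W_\xi]$. Since $B_\xi$ always begins with $B_1$, the signature depends only on $N$. There is exactly one run for each $j\in J$, and it is determined by $j$ and $B_\xi|j$.

Choose $N$ by Lemma 6 for $Y=\{\text{true},\text{false}\}$. Then take the sentence for the resulting signature, and let $F$ give the value of its relation $R$ on the runs indexed by $\bar\jmath$. Lemma 6 yields $G'_\xi$ and $G'_\eta$ on which $R$ has the same truth table over $J^k$. The sentence has the same value in both systems, contradicting Lemma 5. ∎

This completes the proof of Theorem 1.

### C. Opacity

**Corollary 3 (Opacity).** Neither current-state opacity nor infinite-step opacity is prenex definable on $K_G$.

*Proof.* The formula $\square(\#NS\ge1)$ has threshold one. It violates (1) for $u=\{S,NS\}$ and $v=\{S\}$ in the context $\Gamma[z]=zu^\omega$. This settles current-state opacity.

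Infinite-step opacity requires a non-secret state in the estimate of every instant, even after later observations are taken into account. In $G'_\xi$, later observations exclude no state. The two notions therefore coincide on these systems, and the same proof applies. ∎

Thus the difficulty noted in [7] cannot be overcome on $K_G$ with boundedly many quantifiers, even by formulae that name every state. Some change of the structure, such as the one made in [1], is necessary.

## VII. Deciding Definability in HyperLTL

### A. Estimate Properties

> **Theorem 3 (Complexity of Definability).** Given $C$ and an estimate formula $\varphi$, deciding whether $\mathsf E\varphi$ (equivalently, $\mathsf A\varphi$) is defined by a HyperLTL schema is PSPACE-complete.

*Proof.* By Theorem 1, it suffices to consider the failure of (1).

For membership, we look for wide words $v\le u$ and a context such that $\varphi$ differs on $\Gamma[u^d]$ and $\Gamma[u^dvu^d]$. These two lassos consist of $O(d)$ pieces, each a copy of $\alpha$, $\beta$, $\gamma$, $u$ or $v$.

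Label each position of a lasso with the subformulae true there. This is the unique labeling that meets two conditions. First, it respects the atoms, the Boolean connectives and the one-step rules for $\bigcirc$ and $\mathcal U$. Second, for each subformula $\psi_1\,\mathcal U\,\psi_2$, some position in the loop either omits this subformula or contains $\psi_2$.

Guess the labels at the boundaries of all pieces. Then guess $\alpha$, $\beta$, $\gamma$ and the pair $(u,v)$ letter by letter, with the labels of all their copies in parallel. Along the way, check the two conditions, wideness and $v\le u$. Accept if the initial labels disagree on $\varphi$. This uses nondeterministic polynomial space, so the problem is in PSPACE.

For hardness, we reduce from LTL unsatisfiability, which is PSPACE-complete [28]. Let $\psi$ use propositions $a_1,\dots,a_n$, and take the colors $a_1,\dots,a_n,b,c$. Obtain $\varphi$ by replacing each $a_i$ with $\#a_i\ge1$ and adding the conjunct $\square(\#b\ge1)$.

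If $\psi$ is unsatisfiable, then $\varphi$ is trivially absorbing. Otherwise $\varphi$ has a model $\alpha u^\omega$ in which every letter contains $b$ and $c$. Let $v$ be $u$ with $b$ removed. The context $\Gamma[z]=\alpha zu^\omega$ separates $u^d$ from $u^dvu^d$. ∎

### B. Constraints on Consecutive Colors

For $H\subseteq C\times C$, say that $G$ *respects* $H$ if every pair of consecutive colors on a run of $K_G$ belongs to $H$. This is an LTL invariant of single runs. Allowing it as a conjunct already rules out any effective characterization.

> **Theorem 4 (Undecidability with Color Constraints).** Given $C$, $H$ and an estimate formula $\varphi$ of threshold two, it is undecidable whether "$G$ respects $H$ and satisfies $\mathsf E\varphi$" is defined by a HyperLTL schema.

Inside a stretch, states neither split nor merge, so they can serve as the tokens of a counter machine. We arrange that a long stretch can hide its instants only if the machine halts.

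*Proof.* We reduce from the halting problem for deterministic two-counter machines started with empty counters [29]. Each instruction either increments a counter, or tests it and decrements it if it is nonzero. We may assume that the counters are emptied before the halting state $q_h$ is reached, and that $q_h$ differs from the initial state $q_0$. From $q_h$, let control return to $q_0$.

The colors are the control states and those listed below, where $i\in\{1,2\}$. The relation $H$ allows exactly:

- all pairs of control states, and all pairs over $\{a,b\}$;
- $pool\to pool$, $\ pool\to in_i$, $\ in_i\to cnt_i$, $\ cnt_i\to cnt_i$, $\ cnt_i\to out_i$, $\ out_i\to pool$;
- $idle\to idle$, $\ idle\to tick$, $\ tick\to used$, $\ used\to used$, $\ used\to reset$, $\ reset\to idle$.

Formula $\varphi$ requires the following at every instant:

1. Exactly one state has a control color. The next control color follows the program, with counter $i$ read as zero exactly when $\#cnt_i=0$.
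2. $\#in_i$ is $1$ if the current step increments counter $i$, and $0$ otherwise. At the next instant, $\#out_i$ is $1$ if the current step decrements counter $i$, and $0$ otherwise.
3. At $q_h$ we have $\#cnt_1=\#cnt_2=0$. The color $reset$ is present only at $q_h$.
4. $\#tick\ge1$.
5. $\#a\ge1$.

We show that the property has a schema exactly when the machine does not halt.

*Suppose that the machine does not halt.* Let $G$ respect $H$, and let $w_\rho\models\varphi$. Within a stretch, consecutive estimates along $\rho$ are matched bijectively by Lemma 2. Hence $H$ gives

$$\#cnt_i(t+1)=\#cnt_i(t)+\#in_i(t)-\#out_i(t+1),$$

where the counts are not truncated. After an occurrence of $q_h$, the rest of the stretch therefore simulates the machine faithfully from its initial configuration. So $q_h$ occurs at most once in each stretch.

Take any instant $t\in I(s)$. Some run $\rho'\sim_t\rho$ has color $tick$ at $t$. Between two ticks of $\rho'$ in $[s,t]$ there is a $reset$, and hence an occurrence of $q_h$. Thus $t$ is the first or the second tick of $\rho'$ from $s$ on.

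Add the finitely many pointers that select the first or the second tick of a run, counted from the instant selected by a standard pointer. We have shown that, with these pointers, every instant is marked in every system that has the property. The property is therefore equivalent to the conjunction of three guarded sentences:

- $G$ respects $H$;
- the successor of every marked instant is marked;
- some run satisfies the first-order translation of $\varphi$, with its time quantifiers restricted to marked instants and its counting atoms expressed by run quantifiers.

Lemma 1 gives a schema.

*Suppose that the machine halts.* Its restarting execution has a period $T\ge2$. We satisfy conditions 1–4 with disjoint cycles of length $3T$, all started at phase $0$:

- One cycle carries the control states.
- Each increment has its own cycle. It has color $in_i$ at that increment, $cnt_i$ up to the matching decrement, $out_i$ at the following instant, and $pool$ otherwise.
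- Each of the $3T$ instants has its own cycle. It has color $tick$ at that instant, then $used$, then $reset$ at the first occurrence of $q_h$ at least two steps after the tick, and $idle$ otherwise.

The reset comes at most $T+1$ steps after the tick, which leaves room for $idle$. So these cycles respect $H$.

Now take the systems $G'_\xi$ of Section VI-B for the non-absorbing formula $\square(\#a\ge1)$ over the colors $\{a,b\}$. Add the cycles above, using the same observable event. The enlarged system has our property exactly when $G'_\xi$ satisfies condition 5.

The added runs depend on neither $N$ nor $\xi$. In Lemma 6, let $F$ record the value of the matrix for every way of replacing some of the $k$ runs by added runs. The set $Y$ of such records is independent of $N$. As before, we obtain two systems that differ on the property and agree on the given schema. Hence no schema defines the property. ∎

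## VIII. Concluding Discussions

For LTL properties of the current-state estimate, the scope of HyperLTL on $K_G$ is described by one identity. A designer can test it in polynomial space before looking for a formula. If the test fails, HyperCTL* does not help. For threshold one, no richer relation on boundedly many traces helps either.

These results concern expressiveness. The translations in Sections IV and V can greatly increase formula size and alternation depth, and Proposition 1 shows that unbounded alternation cannot be avoided. A definable property may thus still be better verified by a dedicated algorithm.

The characterization does not cover general temporal properties of delayed estimates, or nested knowledge. Theorem 4 shows that an effective criterion cannot accommodate both counting and constraints on consecutive colors. Whether definability is decidable with such constraints and threshold one remains open.
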